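# How Many Tests Can a Covariate Replace? Exact Thresholds for the Global Identifiability of Latent Class Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Latent class models allow the error rates of diagnostic tests to be estimated when no subject's true status is known. The price is paid in additional tests. Suppose there are $L$ classes, and each binary test has a different positive rate in each class. Then $2L-1$ tests always identify the model, and $2L-2$ tests may not.

Wang and Zhou [1] studied models in which covariates act, through general link functions, on both the prevalences and the tests. They argued that covariates can help identification. They also argued that the property needed when planning a study is identifiability at every parameter value. However, their evidence for the first point is local, and their conditions for the second impose Kruskal's rank inequality at individual covariate values, where the covariate is of no help.

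Together, the two points suggest a question that seems not to have been asked: *how many tests does a continuous covariate replace, if identifiability must hold at every parameter value?* The answer depends strongly on the link. In the setting of Section 2, with $L\ge 3$, the exact thresholds are as follows.

| Link | Number of tests needed |
|---|---|
| log or identity | $2L-1$ |
| logit | $L+1$ |
| probit | $\min(L+1,\,6)$ |

Thus six probit tests identify any number of classes, and no link does better. The logit link, which is usually treated as interchangeable with the probit, needs more tests than classes.

### 1.1 Label Switching between Tests

A single test observed along a continuous covariate can often reveal its $L$ response curves. It does not reveal which curve of one test belongs to the same class as a given curve of another. Unequal prevalences can serve as tags, but otherwise the matching must be read from the joint distribution. We will see that two different matchings can give the same joint distribution at every covariate value.

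A second difficulty arises under the logit link. The prevalences and the response curves are then both ratios of exponential sums, so variation in one might imitate variation in the other.

### 1.2 Previous Results

Without covariates, the threshold $2L-1$ is due to Teicher [2] for identical tests. Tahmasebi et al. [3] give it for non-identical tests. Generic identifiability needs only $2\lceil\log_2L\rceil+1$ tests [4].

The closest work with covariates is [1], together with Huang and Bandeen-Roche [5], Ouyang and Xu [6], and Grün and Leisch [7]. Their conditions are local or generic, or else require the mixture to be identifiable at a fixed covariate value. The last approach cannot give a uniform bound below $2L-1$, even if Kruskal's theorem [8] is replaced by its recent extensions [9, 10]. The reason is that $2L-2$ identical tests are non-identifiable at every fixed covariate value. To our knowledge, $2L-1$ was therefore the best available bound for the parameter spaces considered here.

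Several of our tools are borrowed. Uniqueness for a single mixture of logistic curves with constant weights was studied in [11, 12], and the use of complex poles is familiar from neural networks [13]. The probit argument uses Ostrowski's theorem [14, 15]. The counterexamples with at most five tests rest on the symmetry of two-colourings of short cycles [16].

### 1.3 Outline

Section 2 describes the model. Section 3 states the main theorem and proves that the numbers above suffice. Section 4 shows that they cannot be lowered, and Section 5 summarizes.

## 2 Description of the Model

Let $T_1,\dots,T_K$ be binary tests, and let the covariate vector $x$ range over a nonempty bounded open set $\mathcal X\subset\mathbb R^q$. The model is

$$
P(\vec T=\vec t\mid x)=\sum_{d=0}^{L-1}\pi_d(x)\prod_{k=1}^K G(\ell_{kd}(x))^{t_k}\{1-G(\ell_{kd}(x))\}^{1-t_k},
\qquad
\pi_d(x)=\frac{e^{\eta_d(x)}}{\sum_{h} e^{\eta_h(x)}}. \tag{1}
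$$

The parameter $\theta$ consists of the affine functions $\ell_{kd}$ and $\eta_d$, with $\eta_0=0$. The inverse link $G$ is known, continuous and strictly increasing. The predictors are restricted so that $G(\ell_{kd})$ lies in $(0,1)$ on $\mathcal X$. Knowing (1) is equivalent to knowing

$$
m_S(x)=\sum_d\pi_d(x)\prod_{k\in S}G(\ell_{kd}(x)),\qquad S\subset\{1,\dots,K\}. \tag{2}
$$

Let $\Theta$ be the set of parameters satisfying the following conditions for each test $k$.

- (i) The functions $\ell_{k0},\dots,\ell_{k,L-1}$ are distinct.
- (ii) Their coefficients of $x_1$ are nonzero and have a common sign.

Condition (i) is the separation assumed in the classical threshold. Condition (ii) says that the first covariate affects each test in the same direction in all classes. We also use two subsets of $\Theta$.

- In $\Theta_C$ (common slopes), the coefficient of $x_1$ in $\ell_{kd}$ does not depend on $d$, as in the model of [5].
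- In $\Theta_E$ (exclusion), the slopes may depend on the class, but $x_1$ does not enter the prevalences.

The effects of $x_2,\dots,x_q$ are unrestricted in both subsets.

## 3 Global Identifiability

### 3.1 Definition

Following [1], the model is *globally identifiable* on a parameter space if any two of its members that give the same distribution for all $x\in\mathcal X$ differ only by a relabelling of the classes.

**Theorem 1:**
Let $L\ge3$ and $K\ge2$. Model (1) is globally identifiable on $\Theta_C$, and likewise on $\Theta_E$, if and only if

- $K\ge 2L-1$, for the log and identity links;
- $K\ge L+1$, for the logit link;
- $K\ge\min(L+1,6)$, for the probit link.

For the log, identity and probit links, the same statement holds on all of $\Theta$.

Theorem 1 combines Theorems 2–5 below.

*Reduction to one covariate.* Suppose $\theta$ and $\theta'$ give the same distribution. Choose $x^0\in\mathcal X$ at which any two distinct functions among
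$$\ell_{kd},\quad \ell'_{kd},\quad \eta_d-\eta_h,\quad \eta'_d-\eta'_h$$
take different values. If the two models have the same prevalences and response probabilities at $x^0$ after a relabelling, then they agree everywhere after that relabelling.

It therefore suffices to work on the line through $x^0$ parallel to the first axis, where (i) and (ii) still hold. In the proofs of this section, $x$ denotes the scalar coordinate on that line.

For the logit and probit links, the equalities $m_S=m'_S$ extend to the whole line by analyticity. As $x\to+\infty$, $m_{\{k\}}$ tends to $1$ or $0$ according to the sign in (ii), so this sign is the same for $\theta$ and $\theta'$. Both links satisfy $G(-u)=1-G(u)$. Replacing $T_k$ by $1-T_k$ where necessary, we may assume that all slopes are positive.

### 3.2 Models without Covariates

For a finite set $\Omega\subset\mathbb C^K$, a *relation* is a function $\nu:\Omega\to\mathbb C$ such that

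$$\sum_{c\in\Omega}\nu(c)\prod_{k\in S}c_k=0\qquad\text{for every } S\subset\{1,\dots,K\}.$$

Equivalently, $\nu$ annihilates every polynomial of degree at most one in each coordinate. Two mixtures with the same distribution give a relation, whose points are the vectors of positive rates and whose values are the differences of prevalences.

**Lemma 1:**
Suppose that $|\Omega|<2K$ and that no three points of $\Omega$ have the same value in any one coordinate. Let $\nu$ be a nonzero relation with support $\Sigma$.

- (a) For every $z\in\mathbb C^K$, some $c\in\Sigma$ satisfies $c_k\ne z_k$ for all $k$.
- (b) $|\Sigma|\ge K+2$.

Part (b) also follows from the bound on circuits in [9]. Part (a) is what allows us to use the covariate.

**Proof:**
Suppose (a) fails, so that the sets $E_k=\{c\in\Sigma:c_k=z_k\}$ cover $\Sigma$. Choose a minimal set $J$ of indices for which they still cover $\Sigma$.

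For $k\in J$, put $f_k(c)=\prod_{l\in J\setminus\{k\}}(c_l-z_l)$. On $\Sigma$, this is nonzero exactly at the points that, within this cover, belong only to $E_k$. Such a point exists by minimality. There must be at least two, since $\nu$ annihilates $f_k$. As $|E_k|\le2$, the sets $E_k$, $k\in J$, are disjoint pairs. In particular $|J|<K$.

If $m\notin J$, then $\nu$ annihilates $f_k(c)(c_m-\zeta)$ for every $\zeta$. Taking $\zeta$ to be the $m$th coordinate of one point of $E_k$ shows that the other point has the same $m$th coordinate. So each pair agrees in every coordinate outside $J$.

Now fix $m\notin J$ and $l\in J$, and redefine $z_m$ as the common $m$th coordinate of $E_l$. No third point has this coordinate. Hence $(J\setminus\{l\})\cup\{m\}$ gives a minimal cover by the same pairs, and so each pair also agrees in coordinate $l$. The two points of a pair thus agree in all coordinates, a contradiction. This proves (a).

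Since $\nu$ annihilates $\prod_k(c_k-z_k)$, there are in fact at least two points as in (a). If $|\Sigma|\le K+1$, we could choose $z$ to share a coordinate with all but at most one point of $\Sigma$. This proves (b). $\square$

As a first consequence we recover the classical bound.

**Theorem 2:**
For any link and $L\ge2$, model (1) is globally identifiable on $\Theta$ if $K\ge2L-1$.

**Proof:**
At $x^0$, the two models give a relation on at most $2L<2K$ points. By (i), no three of these points share a coordinate. Since $2L<K+2$, the relation is zero by Lemma 1(b). $\square$

### 3.3 Models with Covariates: the Logit Link

**Theorem 3:**
With the logit link and $K\ge L+1$, model (1) is globally identifiable on $\Theta_E$ and on $\Theta_C$.

The proof uses a standard form of Descartes' rule.

**Lemma 2:**
A nonzero function $\sum_{j=1}^n\omega_je^{\alpha_jx}$, with complex $\omega_j$ and distinct real $\alpha_j$, has at most $n-1$ zeros, counted with multiplicity, on any horizontal line in $\mathbb C$.

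**Proof of Lemma 2:**
Along the line, its real and imaginary parts are real exponential sums with at most $n$ terms, and at least one is nonzero. Such a sum has at most $n-1$ real zeros: divide by one exponential, differentiate, and use Rolle's theorem inductively. $\square$

**Proof of Theorem 3:**
Identify a class with its vector of predictors $(\ell_{1j},\dots,\ell_{Kj})$. Delete every class that occurs in both models with the same prevalence function. If no class remains, we are done. Otherwise the remaining classes have the same total prevalence in both models, and we divide by it.

We obtain two models of the same form, with the same distribution and with $s\le L$ classes each. Write their prevalences as $w_j/Z$ and $w'_j/Z'$. Here $w_j$ and $w'_j$ are positive multiples of $e^{\alpha_jx}$ and $e^{\alpha'_jx}$, and
$$Z=\sum_jw_j,\qquad Z'=\sum_jw'_j.$$
A class absent from a model is given weight zero there. For each of the at most $2s$ distinct classes, put

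$$
\lambda_j=\frac{w_j}{Z}-\frac{w'_j}{Z'},\qquad A_j=\prod_{k=1}^K(1+e^{\ell_{kj}}),\qquad \mu_j=\frac{\lambda_j}{A_j}.
$$

No $\lambda_j$ vanishes identically. Equating the probabilities that exactly the tests in $S$ are positive gives

$$
\sum_j\mu_j(x)\prod_{k\in S}e^{\ell_{kj}(x)}=0\qquad\text{for all }S. \tag{3}
$$

This is an identity between meromorphic functions on $\mathbb C$. We derive a contradiction in each case.

*The space $\Theta_E$.* Here the $\lambda_j$ are nonzero constants. Take a predictor with the largest slope $b$, and let $x_*$ be the point where it equals $i\pi$. Then $\operatorname{Im}x_*=\pi/b$, and some $\mu_j$ has a pole at $x_*$.

For any predictor $\ell$, with slope $\tilde b$ say, $e^{\ell(x_*)}$ has argument $\pi\tilde b/b\in(0,\pi]$. The argument determines the slope, and the modulus then determines the intercept. So the points $(e^{\ell_{kj}(x_*)})_{k\le K}$ are distinct, and by (i) they satisfy the hypotheses of Lemma 1.

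Let $r\ge1$ be the largest pole order of the $\mu_j$ at $x_*$. Multiply (3) by $(x-x_*)^r$ and let $x\to x_*$. This gives a nonzero relation supported on classes with $A_j(x_*)=0$. Each such point has a coordinate equal to $-1$, contrary to Lemma 1(a).

*The space $\Theta_C$.* If test $k$ has slope $b_k$, then $m_{\{k\}}(x)$ has exact order $e^{b_kx}$ as $x\to-\infty$. The two models therefore have the same slopes, and we can write $e^{\ell_{kj}}=c_{kj}e^{b_kx}$ with $c_{kj}>0$. By (3), $(\mu_j(x))_j$ is a relation on the fixed points $(c_{kj})_{k\le K}$, which satisfy the hypotheses of Lemma 1.

Let $U$ and $U'$ be the sets of classes occurring only in the first and only in the second model, and let $M$ be the set occurring in both. Put $u=|U|=|U'|$. There are $s+u$ points, and $K+2\ge s+3$. By Lemma 1(b), $u\ge3$ and

$$\text{a nonzero relation vanishes at no more than } u-3 \text{ points.} \tag{4}$$

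**Step 1.** *If $j\in U'$, every zero of $A_j$ is a zero of $Z$ with at least the same multiplicity. The same holds for $U$ and $Z'$.*

Let $A_j$, $Z$ and $Z'$ vanish at $x_*$ to orders $a\ge1$, $v$ and $v'$. The largest pole order $r$ among the $\mu_h$ at $x_*$ satisfies $r\ge a+v'$, because $\mu_j=-w'_j/(Z'A_j)$.

The coefficients of $(x-x_*)^{-r}$ in the $\mu_h$ form a nonzero relation. Apply Lemma 1(a) with $z_k=-e^{-b_kx_*}$. It gives a class $h$ such that $\mu_h$ has a pole of order $r$ and $A_h(x_*)\neq0$. Hence
$$a+v'\le r\le\max(v,v'),$$
which forces $v\ge a$.

**Step 2.** *After exchanging the two models if necessary, $Z$ has at most $2u-5$ distinct exponents.*

As $x\to+\infty$ or $x\to-\infty$, each $\lambda_j$ is asymptotic to a nonzero multiple of an exponential. Say that $j$ *leads* at that end if $|\lambda_j|$ has the largest order there. The ratios $A_j/A_h$ have finite nonzero limits. Rescaling $(\mu_j)_j$ and passing to the limit therefore gives a relation whose support is the set of leading classes.

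By (4), at most $2u-6$ classes fail to lead at one or both ends. So some class in $U\cup U'$ leads at both ends, and by symmetry we may assume that it lies in $U$. Its exponent is then both the largest and the smallest among the $\alpha_j$, $j\in U$. Multiplying all $w_j$ by one exponential, we may assume that $\alpha_j=0$ for all $j\in U$. The leading order at both ends is now $1/Z$.

Suppose $h\in M$ and $\alpha_h>0$, and fix $j\in U'$. As $x\to+\infty$, we have $\lambda_h=O(1/Z)=o(w_h/Z)$, so $w'_h/Z'\sim w_h/Z$. Also $w'_j/Z'=|\lambda_j|=O(1/Z)$. It follows that $\alpha'_h>\alpha'_j$. As $x\to-\infty$, we then have
$$w_h/Z=o(1/Z),\qquad w'_h/Z'=o(w'_j/Z')=o(1/Z),$$
so $h$ does not lead at $-\infty$. In the same way, if $\alpha_h<0$ then $h$ does not lead at $+\infty$.

Hence at most $2u-6$ classes of the first model have a nonzero exponent. This proves Step 2.

**Step 3.** *The function $Z$ has $K$ zeros on one horizontal line.*

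Fix $k$. For $j\in U'$, let $x_j$ be the zero of $1+c_{kj}e^{b_kx}$ on the line $\operatorname{Im}x=\pi/b_k$. These $u$ points are distinct by (i). By Step 1, $Z$ vanishes at $x_j+2\pi in/b_k$ for every integer $n$.

Write $Z=\sum_CZ_C$, grouping the exponents by cosets $C$ of $b_k\mathbb Z$. Translation by $2\pi i/b_k$ multiplies the functions $Z_C$ by distinct constants $\chi_C$. Thus $\sum_C\chi_C^nZ_C(x_j)=0$ for all $n$. By Vandermonde's determinant, each $Z_C$ vanishes at every $x_j$. By Lemma 2, each nonzero $Z_C$ has at least $u+1$ exponents, so Step 2 leaves room for only one coset.

The differences of the exponents of $Z$ therefore generate a nonzero group $\gamma\mathbb Z$, and $n_k=\gamma/b_k$ is an integer for every $k$. If $n_k$ were even, all terms of $Z$ would have the same argument on the line $\operatorname{Im}x=\pi/b_k$, and $Z$ could not vanish there. So every $n_k$ is odd.

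Put $\tau=\pi n_1\cdots n_K/\gamma$. Each $b_k\tau$ is an odd multiple of $\pi$. For a fixed $j\in U'$, each of the $K$ factors of $A_j$ thus has a zero on the line $\operatorname{Im}x=\tau$. By Step 1, $Z$ has at least $K$ zeros on that line, counted with multiplicity.

Since $Z$ has at most $s<K$ terms, this contradicts Lemma 2. $\square$

### 3.4 Models with Covariates: the Probit Link

**Theorem 4:**
With the probit link and $K\ge\min(L+1,6)$, model (1) is globally identifiable on $\Theta$. The joint distributions of at most three tests at a time already determine the parameter up to relabelling.

The proof needs one analytic lemma and one combinatorial lemma. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $\mathbb F$ be the field generated over $\mathbb R$ by $x$ and the functions $e^{Q(x)}$, where $Q$ is a real polynomial of degree at most two.

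**Lemma 3:**
If $\ell_1,\dots,\ell_n$ are distinct affine functions with positive slopes, then $\Phi(\ell_1),\dots,\Phi(\ell_n)$ are algebraically independent over $\mathbb F$.

**Proof of Lemma 3:**
Ostrowski's theorem [14, 15] states the following. Let $y_1,\dots,y_n$ lie in an extension, with no new constants, of a differential field of characteristic zero, and let their derivatives lie in the base field. If they are algebraically dependent over the base field, then some nontrivial linear combination of them with constant coefficients belongs to it.

Dependence would therefore give $f=\sum_jc_j\{1-\Phi(\ell_j)\}\in\mathbb F$ with real $c_j$ not all zero. Among the predictors with $c_j\neq0$, let $\ell_1$ be the smallest for large $x$. As $x\to+\infty$,
$$f=c_1\{1-\Phi(\ell_1)\}\{1+O(e^{-\delta x})\}$$
for some $\delta>0$.

Every nonzero element of $\mathbb F$ has the form $R(x)e^{Q(x)}\{1+O(e^{-\delta x})\}$ for some rational $R$, polynomial $Q$ and $\delta>0$. This follows by taking the dominant terms of its numerator and denominator. Apply it to $f/\phi(\ell_1)$, which has order $1/x$, so that $Q$ must be constant. The ratio $\{1-\Phi(y)\}/\phi(y)$ then has the same asymptotic expansion at $+\infty$ as a rational function. But its expansion is
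$$\frac1y-\frac1{y^3}+\frac{1\cdot3}{y^5}-\frac{1\cdot3\cdot5}{y^7}+\cdots,$$
which diverges, whereas that of a rational function converges for large $y$. $\square$

**Lemma 4:**
Let $\mathcal W$ be a set of words of length $K$, any two of which differ in every position. Let $w$ be a word with the following property: for every set $S$ of at most three positions, some word of $\mathcal W$ carries on $S$ a rearrangement of the letters that $w$ carries on $S$. If $w\notin\mathcal W$, then $K\le\min(|\mathcal W|,5)$.

**Proof of Lemma 4:**
A word of $\mathcal W$ is determined by its letter in any one position. Let $g_k\in\mathcal W$ be the word that agrees with $w$ in position $k$. Put $k$ and $l$ in the same *block* if $g_k=g_l$. Since $w\notin\mathcal W$, there are at least two blocks.

If $k$ and $m$ lie in different blocks, no word agrees with $w$ at both. Hence $w_k\ne w_m$, and some word $h_{km}$ *exchanges* $k$ and $m$: it has $w_m$ in position $k$ and $w_k$ in position $m$.

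We first show that the letters of $w$ are distinct. Suppose $w_k=w_l$ with $k\neq l$. Then $k$ and $l$ lie in one block, and we take $m$ outside it. The words $h_{km}$ and $h_{lm}$ agree in position $m$, so they are one word $h$, which has $w_m$ in both positions $k$ and $l$. The word supplied for $\{k,l,m\}$ cannot agree with $w$ on this whole triple. It must therefore have $w_k$ in position $m$, and so it equals $h$. This is impossible, because $w_m$ occurs only once in $w$ on the triple.

Now take a triple not contained in one block. The word supplied for it permutes its three letters, and the permutation is not the identity. Nor is it a 3-cycle. A 3-cycle would put $w_k$ in position $m$ for some $k$ and $m$ in different blocks, so the word would be $h_{km}$, which exchanges them. Therefore

$$\text{the triple contains a position } m \text{ such that } g_m \text{ exchanges the other two.} \tag{5}$$

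Suppose all blocks are singletons. Each $g_m$ exchanges at most $(K-1)/2$ pairs, so (5) gives $\binom K3\le K(K-1)/2$. Hence $K\le5$.

Otherwise, let $k\ne l$ lie in one block and let $m$ lie outside it. The word $g_k=g_l$ agrees with $w$ at both $k$ and $l$, so by (5) $g_m$ exchanges $k$ and $l$. Only one word does this, so there are exactly two blocks. The word $g_m$ cannot exchange $k$ with two different positions, so the block of $k$ has two elements. By the same argument the other block has at most two. Hence $K\le4$.

In both cases, every two positions are exchanged by some word. All $K$ letters of $w$ thus appear in the first position of words of $\mathcal W$, so $K\le|\mathcal W|$. $\square$

**Proof of Theorem 4:**
The prevalences belong to $\mathbb F$. By Lemma 3, $m_S=m'_S$ is an identity of polynomials over $\mathbb F$, in which the distinct functions $\Phi(\ell)$ are indeterminates. Prevalences are positive, so no monomial cancels within either side.

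Regard each class as the word $(\ell_{1d},\dots,\ell_{Kd})$, and let $\mathcal W$ consist of the $L$ words of $\theta'$. By (i), they differ in every position. Comparing monomials for $|S|\le3$ shows that each word of $\theta$ has the property in Lemma 4. Since $K>\min(L,5)$, it belongs to $\mathcal W$.

The two models therefore have the same predictors after relabelling. Comparing coefficients in $m_{\{1\}}$ shows that they also have the same prevalences. $\square$

It is not necessary to observe a continuum of covariate values.

**Corollary 1:**
Let $p$ be the number of real parameters in model (1). Theorems 3 and 4 remain true when the distribution is known only at $2p+1$ covariate vectors, for almost every choice of these vectors in $\mathcal X$. The exceptional set of designs does not depend on $\theta$.

**Proof:**
Sontag [17] proved the following for a real analytic function $f(\theta,\xi)$ on $\mathbb R^p\times\mathbb R^n$. For almost every $(\xi_1,\dots,\xi_{2p+1})$, any two parameters that are distinguished by some $\xi$ are distinguished by one of the $\xi_j$. Apply this with $\xi=(x,y)$ and $f=\sum_{\vec t}y_{\vec t}\,P_\theta(\vec T=\vec t\mid x)$, and use Fubini's theorem. $\square$

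## 4 Non-identifiable Models

**Theorem 5:**
Let $L\ge3$. Model (1) is not globally identifiable on $\Theta_C\cap\Theta_E$ in any of the following cases.

- (a) The link is arbitrary and $2\le K\le\min(L,5)$.
- (b) The link is the logit and $2\le K\le L$.
- (c) The link is the log or the identity and $K\le2L-2$.

**Proof:**
Parts (a) and (b) use the same construction. For $n\ge3$, index $n$ tests and $n$ classes by $\mathbb Z_n$. Choose distinct intercepts $a_j$, $j\in\mathbb Z_n$, and a slope $b>0$, so that all probabilities lie in $(0,1)$. Take equal prevalences, and set

$$
\ell_{kd}(x)=a_{d+k}+bx_1,\qquad \ell'_{kd}(x)=a_{d-k}+bx_1. \tag{6}
$$

On tests $0$ and $1$, the first model pairs $a_j$ with $a_{j+1}$ and the second pairs it with $a_{j-1}$. So the models are not relabellings of each other, even when any of the other tests are discarded.

(a) Let $n=\min(L,5)$. If $S\subset\mathbb Z_n$ has at most two elements, then $-S$ is a translate of $S$. Taking complements gives the same conclusion for every $S$. By (2), the two models have the same $m_S$ for all $x$. If $L>n$, add the same $L-n$ classes to both models, with new intercepts and slope $b$, and give every class prevalence $1/L$.

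(b) Let $n=L$ and $\omega_j=2\pi j/L$, and fix $0<\psi<\pi/L$. Choose
$$e^{a_j}=2+\cos(\psi+\omega_j).$$
These numbers are distinct. In every class of either model, the $L$ intercepts are a permutation of the $a_j$. The probability that exactly the tests in $S$ are positive is therefore

$$
\frac{e^{|S|bx_1}}{\prod_j(1+e^{a_j+bx_1})}\cdot\frac1L\sum_{d}f_\pm(\psi+\omega_d),
\qquad f_\pm(y)=\prod_{k\in S}\{2+\cos(y\pm\omega_k)\},
$$

with the plus sign for $\theta$ and the minus sign for $\theta'$.

The functions $f_\pm$ are trigonometric polynomials of degree at most $L$, and the average over $d$ retains only the frequencies $0$ and $\pm L$. Their constant terms agree because $f_-(y)=f_+(-y)$. The frequencies $\pm L$ occur only when $S=\mathbb Z_L$. Their coefficients then all equal $(-1)^{L-1}2^{-L}$, because $\sum_k\omega_k=(L-1)\pi$. So the two distributions coincide.

(c) This is the classical binomial example. For $j=0,\dots,2L-1$, let every test in class $j$ have positive rate $(j+1)\varepsilon e^{x_1}$ under the log link, or $\frac12+\varepsilon(j+x_1)$ under the identity link, where $\varepsilon>0$ is small. Give class $j$ prevalence $\binom{2L-1}{j}2^{2-2L}$. Form one model from the even $j$ and another from the odd $j$.

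Within class $j$, the probability of any response pattern is a polynomial in $j$ of degree at most $2L-2$. Its difference of order $2L-1$ vanishes, which says that the two models agree. $\square$

The logit and probit examples cannot be detected by the Jacobian criterion of [1]. At these parameters, a directional derivative of $m_{\{k\}}$ has the form

$$\sum_d\dot\pi_d\,G(\ell_{kd})+\frac1L\sum_d\dot\ell_{kd}\,G'(\ell_{kd}),$$

where $\dot\pi_d$ and $\dot\ell_{kd}$ are real affine functions. If it vanishes identically, then all these functions vanish. For the logit, this follows from the non-real poles along each line parallel to the first axis. For the probit, it follows from Lemma 3 and the linear independence of distinct exponentials over polynomials. Each model in (6) is thus locally identifiable, although the data can never distinguish it from the other.

## 5 Summary

We have determined how many separating binary tests are needed for global identifiability when a continuous covariate acts on the tests. The covariate saves no tests under the log and identity links, and exactly $L-2$ under the logit link. Under the probit link it reduces the requirement to $\min(L+1,6)$, which is the least possible for any link.

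The difference between the last two links is algebraic. Probit curves with positive slopes satisfy no polynomial identities, so an ambiguity must be a purely combinatorial rearrangement, and none exists beyond five tests. Shifted logistic curves are rational functions of one variable, and their identities sustain an ambiguity for as many as $L$ tests. These conclusions depend on the exact form of the link, and they do not describe the precision of estimation.

One case remains unresolved for the logit link. If the same covariate has class-specific slopes and also enters the prevalences, Theorems 2 and 5 place the threshold on $\Theta$ between $L+1$ and $2L-1$, but we have not determined it. Covariate effects that change sign between classes are also outside our results.
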